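# A Short Proof of Local Quadratic Convergence for Hager's Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager's dual algorithm for constrained optimization alternates between an iteration that reduces the constraint violation and an iteration that reduces the Kuhn–Tucker error. We give a short proof of his theorem that the second iteration converges quadratically. The hypotheses are the original ones: equality constraints, twice continuously differentiable data, a fixed penalty, and a starting point that satisfies the rigid constraints and is close to a minimizer where the constraint gradients are independent and the second-order sufficiency condition holds. Each subproblem is feasible at the current iterate, so a comparison of two cost values bounds the step, and the Lagrange multiplier rule then shows that the error is squared. No sensitivity theory is needed. The other local convergence results for the algorithm are also proved.

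**Key Words.** Constrained optimization, augmented Lagrangians, rigid constraints, error bounds, quadratic convergence.

## 1. Introduction

This paper concerns the problem

$$\min f(x),\quad \text{s.t. } h(x)=0,\qquad x\in\Omega=\{x\in R^n: g(x)=0\},\tag{1}$$

with $f:R^n\to R$, $h:R^n\to R^m$, and $g:R^n\to R^l$. The constraint $x\in\Omega$ is rigid: every iterate satisfies it, whereas $h$ need only vanish in the limit. Gradients are row vectors, $\nabla$ denotes differentiation in $x$, and $|\cdot|$ is the Euclidean norm or the matrix norm it induces. Collecting the constraints in $H=(h,g)$ and the multipliers in $u=(\lambda,\mu)$, we write

$$\mathcal L(u,x)=f(x)+u^TH(x).$$

The Kuhn–Tucker error and its smallest value at $x$ are

$$K(\lambda,x)=\min_\mu|\nabla\mathcal L((\lambda,\mu),x)|,\qquad r(x)=\min_\lambda K(\lambda,x).$$

We work near a point $x^*$ under the following assumptions.

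(A1) The functions $g$ and $h$ are twice continuously differentiable near $x^*$, $H(x^*)=0$, and $\nabla H(x^*)$ has linearly independent rows.

(A2) The function $f$ is twice continuously differentiable near $x^*$, $\nabla\mathcal L(u^*,x^*)=0$ for some $u^*=(\lambda^*,\mu^*)$, and $\nabla^2\mathcal L(u^*,x^*)$ is positive definite on the null space of $\nabla H(x^*)$.

A penalty $p\ge0$ is fixed throughout. The letter $c$ denotes a generic constant, which may depend on the problem and on $p$, but not on the iterates or on the number of iterations.

The algorithm of Hager (Ref. 1) alternates a Constraint Step, which reduces $|h|$, with a Kuhn–Tucker Step, which reduces $K$. The central result of Ref. 1 is Theorem 4.1, on the quadratic convergence of the Kuhn–Tucker Step. We prove all five of its conclusions under the same hypotheses. The proof consists of Lemmas 3.1, 3.2, and 4.1, and it uses only calculus, compactness, and the Lagrange multiplier rule. For completeness, we also derive the other local results of Ref. 1. Theorems and corollaries carry the numbers they have there. The global convergence results of Ref. 1 are not considered.

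The original proof of Theorem 4.1 compares each iterate $w_i$ with the solution $w_i^*$ of a perturbed problem whose constraint is $h(x)=h(w_i)$. It has four ingredients. The first is Robinson's stability theory (Ref. 2), which supplies $w_i^*$. The second is a two-sided error bound, uniform in the perturbation. The third is Theorem 3.1, proved by an implicit function argument for the primal-dual system and then applied to the perturbed problems. The fourth is a recurrence coupling the sequences $w_i$ and $w_i^*$. The later analysis by Diffenderfer and Hager (Ref. 3), for a variant with polyhedral constraints, also uses Theorem 3.1 and the stability of the perturbed problems. Our argument involves no perturbed problem, no primal-dual Jacobian, and no second sequence. It rests on the fact that $w_i$ is feasible in the subproblem that defines $w_{i+1}$. A one-sided error bound at the single point $x^*$ is needed only for conclusion (e), and it comes from the same inequality that bounds the step.

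The individual devices are known. Convexification by a penalty goes back to Finsler and Debreu (Refs. 4 and 5) and underlies the multiplier method of Hestenes (Ref. 6). Fernández and Solodov (Ref. 7) and Hang and Sarabi (Ref. 8) use quadratic growth of the augmented Lagrangian to control the subproblems of that method. Error bounds more general than ours appear in Ref. 9 by Hager and Gowda. Writing the new residual as a multiplier correction times a change in the Jacobian is standard for linearly constrained Lagrangian methods. See Ref. 10 by Robinson and Appendix B of Ref. 1; Ref. 11 by Izmailov and Kurennoy treats such methods in an abstract Newton framework. Closest in spirit is the analysis of inexact restoration by Birgin and Martínez (Ref. 12), which also follows the two residuals directly. There, a bound for the step in terms of the residual is one of the conditions imposed on the iteration. What we contribute is the combination of these devices into a direct proof of Hager's theorem.

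## 2. Constraint Error

Fix $\sigma,\tau\in(0,1)$. The Constraint Step is the Newton–Armijo iteration

$$w_{i+1}=w_i+s_id_i,\qquad d_i\in\arg\min\{|d|:\nabla h(w_i)d=-h(w_i),\ w_i+d\in\Omega\},\tag{2}$$

in which $s_i$ is the first of the numbers $s=1,\sigma,\sigma^2,\dots$ to pass the test

$$|h(w_i+sd_i)|\le(1-\tau s)|h(w_i)|.\tag{3}$$

**Theorem 2.1.** Assume (A1). For every $w_0\in\Omega$ sufficiently near $x^*$, the iteration (2) is well defined, $s_i=1$ for all $i$, and the $w_i$ converge to a zero $w$ of $H$. For all $i$,

$$|w_i-w|\le c|h(w_0)|2^{-2^i},\qquad |w_i-w_0|\le c|h(w_0)|,\qquad |h(w_{i+1})|\le c|h(w_i)|^2.\tag{4}$$

This theorem plays no part in the proof of Theorem 4.1, and we defer its proof to Appendix A (Section 6).

## 3. One Minimization with Rigid Constraints

Let $B$ be the closed ball with center $x^*$ and radius $\delta$, and put

$$M(w,x)=\begin{bmatrix}\nabla h(w)\\ \nabla g(x)\end{bmatrix}.$$

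By (A1), if $\delta$ is small, there are $\gamma,\kappa>0$ such that, for all $w,x\in B$ and $v\in R^{m+l}$,

$$|v^TM(w,x)|\ge\gamma|v|,\tag{5}$$

$$|\nabla h(x)-\nabla h(w)|\le\kappa|x-w|,\qquad |h(x)-h(w)-\nabla h(w)(x-w)|\le\kappa|x-w|^2.\tag{6}$$

In particular, for $x\in B$, the norm $|\nabla\mathcal L(u,x)|$ attains its minimum $r(x)$ at exactly one multiplier,

$$\hat u(x)=(\hat\lambda(x),\hat\mu(x))=-[\nabla H(x)\nabla H(x)^T]^{-1}\nabla H(x)\nabla f(x)^T.$$

Under (A2), $\hat u$ is continuously differentiable near $x^*$, $\hat u(x^*)=u^*$, and $r(x^*)=0$. Thus, for small $\delta$, the functions $\hat u$, $r$, $H$ are Lipschitz continuous on $B$, and

$$|\hat u(x)-u^*|+r(x)+|H(x)|\le c|x-x^*|,\qquad x\in B.\tag{7}$$

Decreasing $\delta$ preserves (5)–(7) with the same constants.

**Lemma 3.1.** Assume (A1) and (A2). We can choose $\alpha>0$, a closed ball $U$ centered at $u^*$, and $\delta>0$ so that $\hat u(B)\subset U$ and the following statements hold.

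(i) If $u\in U$, $x,y\in B\cap\Omega$, and $\nabla h(w)(y-x)=0$ for some $w\in B$, then

$$\mathcal L(u,y)-\mathcal L(u,x)\ge\nabla\mathcal L(u,x)(y-x)+\alpha|y-x|^2.\tag{8}$$

(ii) If $x\in B$, then

$$|x-x^*|\le c\,r(x)+c|H(x)|.\tag{9}$$

**Proof.** Let $Q=\nabla^2\mathcal L(u^*,x^*)$ and $A=\nabla H(x^*)$. The matrix $Q+2\beta A^TA$ is positive definite for some $\beta>0$. Otherwise, there would be unit vectors $d_j$ with $d_j^TQd_j+2j|Ad_j|^2\le0$ for $j=1,2,\dots$, and a cluster point $d$ would satisfy $Ad=0$ and $d^TQd\le0$, contrary to (A2).

This matrix is the Hessian of

$$y\mapsto\mathcal L(u,y)+\beta|H(y)-H(x)|^2$$

when $u=u^*$ and $x=y=x^*$. By continuity, the eigenvalues of this Hessian are bounded below by some $4\alpha>0$ for all $u\in U$ and $x,y\in B$, provided that $U$ and $B$ are small. A Taylor expansion about $y=x$ then gives

$$\mathcal L(u,y)-\mathcal L(u,x)\ge\nabla\mathcal L(u,x)(y-x)+2\alpha|y-x|^2-\beta|H(y)-H(x)|^2.\tag{10}$$

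Decrease $\delta$ until $\hat u(B)\subset U$ and $4\beta\kappa^2\delta^2\le\alpha$.

In case (i), $g(x)=g(y)=0$, so that (6) yields

$$|H(y)-H(x)|=\Big|\int_0^1[\nabla h(x+t(y-x))-\nabla h(w)](y-x)\,dt\Big|\le2\kappa\delta|y-x|.$$

Hence (10) implies (8).

For (ii), apply (10) from $x^*$ to $x$ with multiplier $u^*$, and from $x$ to $x^*$ with multiplier $\hat u(x)$. When the two inequalities are added, the values of $f$ cancel, and we find that

$$4\alpha|x-x^*|^2\le r(x)|x-x^*|+\big(|\hat u(x)-u^*|+2\beta|H(x)|\big)|H(x)|.$$

By (7), the factor in large parentheses is at most $c|x-x^*|$, and (9) follows. □

From now on, $\alpha$, $U$, and $B$ are fixed. Given $u\in U$ and $w\in B\cap\Omega$, consider the subproblem

$$\text{minimize}\{\phi(x):\nabla h(w)(x-w)=0,\ x\in B\cap\Omega\},\tag{11}$$

where

$$\phi(x)=\mathcal L(u,x)+p|h(x)-h(w)|^2.$$

The feasible set is compact and contains $w$, so a minimizer exists.

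**Lemma 3.2.** Assume (A1) and (A2). Let $u\in U$, $w\in B\cap\Omega$, and $\rho=|\nabla\mathcal L(u,w)|$. If $|w-x^*|+\rho/\alpha<\delta$, then every minimizer $y$ of (11) is interior to $B$ and satisfies

$$|y-w|\le\rho/\alpha,\qquad r(y)\le c\rho^2,\qquad |y-x^*|\le c\rho^2+c|h(w)|.\tag{12}$$

**Proof.** Since $w$ is feasible and the penalty term vanishes there, (8) gives

$$0\ge\phi(y)-\phi(w)\ge\mathcal L(u,y)-\mathcal L(u,w)\ge-\rho|y-w|+\alpha|y-w|^2.$$

This proves the first estimate, which places $y$ in the interior of $B$.

The constraint Jacobian at $y$ is $M(w,y)$, whose rows are independent by (5). The multiplier rule therefore provides a vector $v$ with

$$\nabla\phi(y)+v^TM(w,y)=0.\tag{13}$$

We have $|\nabla\phi(w)|=\rho$, and $\nabla^2\phi$ is bounded on $B$ uniformly in $u$ and $w$. Consequently,

$$\gamma|v|\le|\nabla\phi(y)|\le\rho+c|y-w|\le c\rho.$$

The vector $\nabla\phi(y)+v^T\nabla H(y)$ is $\nabla f(y)$ plus a combination of the rows of $\nabla H(y)$, so its norm is at least $r(y)$. By (13) and (6),

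$$r(y)\le|v^T[\nabla H(y)-M(w,y)]|\le\kappa|v||y-w|\le c\rho^2.$$

Finally, (6) gives $|H(y)|=|h(y)|\le|h(w)|+\kappa|y-w|^2$, and the third estimate follows from (9). □

When $(u,w)$ is near $(u^*,x^*)$, the minimizer of (11) is in fact unique. Also, since $u$ is free in Lemma 3.2, the lemma applies to the usual augmented Lagrangian

$$L_p(\lambda,x)=f(x)+\lambda^Th(x)+p|h(x)|^2,$$

and leads to the next result. Neither fact is needed in Section 4, and both are proved in Appendix B (Section 7).

**Theorem 3.1.** Assume (A1) and (A2). For every $(y_k,\lambda_k)$ sufficiently near $(x^*,\lambda^*)$, the problem

$$\text{minimize}\{L_p(\lambda_k,x):\nabla h(y_k)(x-y_k)=0,\ x\in\Omega\}\tag{14}$$

has a local minimizer $x_{k+1}$ which, when $y_k\in\Omega$, satisfies

$$|x_{k+1}-x^*|\le c|\lambda_k-\lambda^*|^2+c|y_k-x^*|^2+c|h(y_k)|.\tag{15}$$

## 4. Kuhn–Tucker Error

The Kuhn–Tucker Step is the iteration

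$$\Lambda_i=\arg\min\{K(\Lambda,w_i):\Lambda\in R^m\},\tag{16a}$$

$$w_{i+1}\in\arg\min\{f(x)+\Lambda_i^Th(x)+p|h(x)-h(w_i)|^2:\nabla h(w_i)(x-w_i)=0,\ x\in B\cap\Omega\}.\tag{16b}$$

The ball $B$ serves as the neighborhood called $\Delta_2$ in Ref. 1. A geometric series takes us from one step to the whole sequence.

**Lemma 4.1.** Let $e\ge0$ be continuous on $B$ with $e(x^*)=0$, let $N\subset B$ be a neighborhood of $x^*$, and let $C>0$. Suppose that an iteration is defined at every $w_i\in N\cap\Omega$, and that it always returns a point $w_{i+1}\in B\cap\Omega$ with

$$|w_{i+1}-w_i|\le Ce(w_i),\qquad e(w_{i+1})\le Ce(w_i)^2.\tag{17}$$

If $w_0\in\Omega$ is sufficiently near $x^*$, then the iterates remain in $N$, they converge to a zero of $e$ in $\Omega$, and

$$|w_j-w_i|\le2Ce(w_i)\le4Ce(w_0)2^{-2^i},\qquad j\ge i\ge0.\tag{18}$$

**Proof.** Write $e_i=e(w_i)$. Take $w_0$ so near $x^*$ that $Ce_0\le1/2$ and $N$ contains the closed ball of radius $2Ce_0$ about $w_0$. If $w_0,\dots,w_i$ lie in $N$, then (17) gives $e_{j+1}\le e_j/2$ successively for $j=0,\dots,i$. Thus

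$$|w_{i+1}-w_0|\le C(e_0+\dots+e_i)\le2Ce_0,$$

and $w_{i+1}\in N$. By induction, all iterates lie in $N$. The same sum, started at index $i$, gives the first inequality in (18). The second follows from $Ce_i\le(Ce_0)^{2^i}\le2Ce_02^{-2^i}$. The sequence is therefore Cauchy, and $e$ and $g$ vanish at its limit by continuity. □

**Theorem 4.1.** Assume (A1) and (A2). For every $w_0\in\Omega$ sufficiently near $x^*$, the iteration (16) is well defined, $(\Lambda_i,w_i)$ converges to a pair $(\Lambda,w)$, and:

(a) $K(\Lambda_{i+1},w_{i+1})\le cK(\Lambda_i,w_i)^2$ for $i\ge0$;

(b) $K(\Lambda,w)=0$;

(c) $|w_i-w|\le c2^{-2^i}$ for $i\ge0$;

(d) $|w_i-w_1|\le c|w_0-x^*|^2$ for $i\ge1$;

(e) $|w_i-x^*|\le c|w_0-x^*|^2+c|h(w_0)|$ for $i\ge1$.

**Proof.** We have $\Lambda_i=\hat\lambda(w_i)$. Since $g$ vanishes on $\Omega$, (16b) is the subproblem (11) at the point $w_i$, with $u=\hat u(w_i)$ and

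$$\rho=r(w_i)=K(\Lambda_i,w_i).$$

By (7), Lemma 3.2 applies whenever $w_i\in\Omega$ is near $x^*$. Its first two estimates are (17) with $e=r$. Lemma 4.1 now gives the convergence of the $w_i$, together with (a) and (c). By continuity, $\Lambda_i\to\Lambda=\hat\lambda(w)$, and $K(\Lambda,w)=r(w)=0$, which is (b). For $i\ge1$, relations (18), (a), and (7) give

$$|w_i-w_1|\le c\,r(w_1)\le c\,r(w_0)^2\le c|w_0-x^*|^2,$$

which is (d). By the third estimate in (12) and by (7),

$$|w_1-x^*|\le c|w_0-x^*|^2+c|h(w_0)|.$$

Adding (d) to this inequality proves (e). □

## 5. Total Error

Let $x_k\in\Omega$ be near $x^*$, and let $y_k$ be the result of one or more iterations (2) started at $x_k$. Since $|h|$ does not increase during these iterations, (4) and (7) imply that

$$|y_k-x^*|\le c|x_k-x^*|,\qquad |h(y_k)|\le c|h(x_k)|^2\le c|x_k-x^*|^2.\tag{19}$$

**Corollary 5.1.** Assume (A1) and (A2). For each $k$, let $y_k$ be obtained from $x_k$ by any positive number of iterations (2), and let $x_{k+1}$ be obtained from $y_k$ by any positive number of iterations (16). If $x_0\in\Omega$ is sufficiently near $x^*$, then the $x_k$ are well defined, converge to $x^*$, and satisfy

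$$|x_{k+1}-x^*|\le c|x_k-x^*|^2,\qquad k\ge0.$$

**Proof.** For $x_k$ in a small ball about $x^*$, the estimate follows by inserting (19) in Theorem 4.1(e) with $w_0=y_k$. If the radius of the ball is also at most $1/(2c)$, then $|x_{k+1}-x^*|\le|x_k-x^*|/2$, and the argument can be repeated. □

Suppose that $x_{k+1}$ is instead the local minimizer of Theorem 3.1, with $\lambda_k$ near $\lambda^*$. Inserting (19) in (15) gives

$$|x_{k+1}-x^*|\le c|\lambda_k-\lambda^*|^2+c|x_k-x^*|^2,$$

which is Corollary 3.1 of Ref. 1.

## 6. Appendix A: Proof of Theorem 2.1

Only (A1) is assumed here, and $B$ is any ball on which (5) and (6) hold. We solve the partly linearized constraints by a variational argument familiar from the work of Ekeland and Ioffe (Refs. 13 and 14).

**Lemma 6.1.** Given $w\in B$ and $b\in R^m$, let

$$F(x)=\big(b+\nabla h(w)(x-w),\ g(x)\big).$$

If $|w-x^*|+2|F(w)|/\gamma<\delta$, then $F$ has a zero $z$ with $|z-w|\le2|F(w)|/\gamma$.

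**Proof.** Let $z$ minimize $|F(x)|+(\gamma/2)|x-w|$ over $B$. Comparison with $x=w$ gives the stated bound, so $z$ is interior to $B$. If $F(z)\ne0$, then $|F|$ has the gradient $F(z)^TM(w,z)/|F(z)|$ at $z$, and its norm is at least $\gamma$ by (5). A step of length $t$ against this gradient lowers $|F|$ by at least $\gamma t-o(t)$ and raises the other term by at most $\gamma t/2$. For small $t$, this contradicts the choice of $z$. □

Let $w_i\in\Omega$ be near $x^*$, and apply the lemma with $w=w_i$ and $b=h(w_i)$. The minimization in (2) then has a feasible vector of norm at most $2|h(w_i)|/\gamma$. Every feasible $d$ obeying this bound has $w_i+d\in B$, so a minimizer exists by compactness. By (6), every minimizer $d_i$ satisfies

$$|d_i|\le2|h(w_i)|/\gamma,\qquad |h(w_i+d_i)|\le\kappa|d_i|^2\le c|h(w_i)|^2.$$

Near $x^*$ we have $c|h(w_i)|\le1-\tau$, so the test (3) accepts $s=1$. Hence (17) holds with $e=|h|$, and Lemma 4.1 yields the remaining assertions of Theorem 2.1. □

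## 7. Appendix B: Proof of Theorem 3.1 and Uniqueness

**Proof of Theorem 3.1.** Lemma 6.1, with $w=y_k$ and $b=0$, gives a feasible point $z$ of (14) with $|z-y_k|\le2|g(y_k)|/\gamma$. Put

$$u=(\lambda_k+2ph(z),\mu^*),\qquad \rho=|\nabla\mathcal L(u,z)|.$$

For $(y_k,\lambda_k)$ near $(x^*,\lambda^*)$, we have $u\in U$ and

$$\rho\le c|\lambda_k-\lambda^*|+c|y_k-x^*|.\tag{20}$$

Expanding the square shows that, for $x\in\Omega$,

$$L_p(\lambda_k,x)-L_p(\lambda_k,z)=\mathcal L(u,x)-\mathcal L(u,z)+p|h(x)-h(z)|^2.\tag{21}$$

Let $x_{k+1}$ minimize $L_p(\lambda_k,\cdot)$ over the feasible points of (14) that lie in $B$. Then (21) is nonpositive at $x=x_{k+1}$, and $\nabla h(y_k)(x_{k+1}-z)=0$. By (8), $|x_{k+1}-z|\le\rho/\alpha$. Thus, for $(y_k,\lambda_k)$ sufficiently near $(x^*,\lambda^*)$, the point $x_{k+1}$ is interior to $B$ and is a local minimizer of (14).

If $y_k\in\Omega$, then $z=y_k$, and (21) shows that $x_{k+1}$ solves (11) with $w=y_k$. The third estimate in (12) and the bound (20) give (15). □

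**Uniqueness in (11).** Let $y$ be a minimizer, and split the multiplier in (13) as $v=(\nu,\xi)\in R^m\times R^l$. Define

$$u'=u+\big(2p[h(y)-h(w)],\ \xi\big).$$

The proof of Lemma 3.2 shows that $|u'-u|\le c\rho$, so $u'\in U$ when $(u,w)$ is near $(u^*,x^*)$. Equation (13) reads $\nabla\mathcal L(u',y)=-\nu^T\nabla h(w)$. Hence $\nabla\mathcal L(u',y)(x-y)=0$ for every feasible $x$, and (8) gives

$$\phi(x)-\phi(y)=\mathcal L(u',x)-\mathcal L(u',y)+p|h(x)-h(y)|^2\ge\alpha|x-y|^2.$$

Therefore $y$ is the only minimizer. Since $N$ in Lemma 4.1 can be taken arbitrarily small, the sequence (16) is uniquely determined by any $w_0\in\Omega$ sufficiently near $x^*$. □

## References

1. HAGER, W. W., *Analysis and Implementation of a Dual Algorithm for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 79, pp. 427–462, 1993.
2. ROBINSON, S. M., *Strongly Regular Generalized Equations*, Mathematics of Operations Research, Vol. 5, pp. 43–62, 1980.
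3. DIFFENDERFER, J., and HAGER, W. W., *NPASA: An Algorithm for Nonlinear Programming – Local Convergence*, arXiv:2107.07478, 2021.
4. FINSLER, P., *Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen*, Commentarii Mathematici Helvetici, Vol. 9, pp. 188–192, 1937.
5. DEBREU, G., *Definite and Semidefinite Quadratic Forms*, Econometrica, Vol. 20, pp. 295–300, 1952.
6. HESTENES, M. R., *Multiplier and Gradient Methods*, Journal of Optimization Theory and Applications, Vol. 4, pp. 303–320, 1969.
7. FERNÁNDEZ, D., and SOLODOV, M. V., *Local Convergence of Exact and Inexact Augmented Lagrangian Methods under the Second-Order Sufficient Optimality Condition*, SIAM Journal on Optimization, Vol. 22, pp. 384–407, 2012.
8. HANG, N. T. V., and SARABI, M. E., *Local Convergence Analysis of Augmented Lagrangian Methods for Piecewise Linear-Quadratic Composite Optimization Problems*, arXiv:2010.11379, 2020.
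9. HAGER, W. W., and GOWDA, M. S., *Stability in the Presence of Degeneracy and Error Estimation*, Mathematical Programming, Vol. 85, pp. 181–192, 1999.
10. ROBINSON, S. M., *A Quadratically-Convergent Algorithm for General Nonlinear Programming Problems*, Mathematical Programming, Vol. 3, pp. 145–156, 1972.
11. IZMAILOV, A. F., and KURENNOY, A. S., *Abstract Newtonian Frameworks and Their Applications*, SIAM Journal on Optimization, Vol. 23, pp. 2369–2396, 2013.
12. BIRGIN, E. G., and MARTÍNEZ, J. M., *Local Convergence of an Inexact-Restoration Method and Numerical Experiments*, Journal of Optimization Theory and Applications, Vol. 127, pp. 229–247, 2005.
13. EKELAND, I., *On the Variational Principle*, Journal of Mathematical Analysis and Applications, Vol. 47, pp. 324–353, 1974.
14. IOFFE, A. D., *Regular Points of Lipschitz Functions*, Transactions of the American Mathematical Society, Vol. 251, pp. 61–69, 1979.
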